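# GENERIC DUALITY AND DECOMPOSITION IN MULTISTAGE STOCHASTIC PROGRAMMING WITH DECISION-DEPENDENT PROBABILITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multistage stochastic programs are studied on a finite scenario tree with linear dynamics and with positive transition probabilities that depend smoothly on states and controls. Such problems are nonconvex, and price vectors can leave a duality gap. Polynomial price schedules are shown to close the gap exactly for almost all data. The costs may be any closed convex functions with bounded domains, and integer controls are allowed. For almost every feasible choice of the linear control costs and of the constant terms in the dynamics, there are schedules under which separate subproblems at the nodes yield the global optimum. The problem is then equivalent to a finite-dimensional convex program with fixed probabilities on the same tree. For smooth costs on polytopes under a random affine perturbation, the degree is with high probability polynomial in the size and conditioning of the problem and in the reciprocal of the perturbation. Examples show that exceptional data exist, and that the degree must grow with both the tree and that reciprocal.

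## 1. Introduction

Prices make it possible to divide a large problem among many small ones. Rockafellar [1] showed how this works in convex stochastic programming over a scenario tree. States move forward, price vectors move backward through conditional expectation, and an optimal decision at each node solves a subproblem at that node alone. He also pointed to a boundary of the theory. If decisions can influence the transition probabilities, convexity disappears, and duality-based decomposition seems to disappear with it.

Such influence is common in models of maintenance, protection and investment; see Jonsbråten, Wets and Woodruff [2], Hellemo, Barton and Tomasgard [3], and Pantuso [4]. Our purpose is to show that, for almost all data, it is compatible with an exact and finite-dimensional duality. The price vector at a node must be replaced by a *price schedule*, a polynomial in the state at that node. The influence of decisions on probabilities need not be small.

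Nonlinear prices have a long history. Polynomial solutions of the Bellman inequalities go back to Schweitzer and Seidmann [5], and Savorgnan, Lasserre and Diehl [6] used them in a hierarchy of bounds. For nonconvex multistage programs, Zhang and Sun [7] developed nonlinear cuts whose number can grow without bound as the tolerance shrinks. Exactness with finitely many parameters is known for binary states, by the work of Zou, Ahmed and Sun [8]. With continuous states one might expect polynomials to give only approximations, since cost-to-go functions have kinks and jumps that persist under perturbation.

Theorem 4 shows that a finite degree nevertheless gives the exact optimal value and the exact optimal policy, outside a set of data of measure zero. It allows arbitrary closed convex costs on bounded domains, with no algebraic or polyhedral structure, as well as integer controls. Theorem 5 bounds the degree with high probability for randomly perturbed smooth costs on polytopes. Theorem 6 shows that the exceptional set can't be removed, and that the degree can grow almost linearly with the number of scenarios. The subproblems at the nodes are small, but in general they are nonconvex.

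The nearest result in spirit is Nie's theorem [9] that the dense moment hierarchy in polynomial optimization generically terminates. That theorem does not respect a division of the variables into blocks. For the hierarchy that does, Nie, Qu, Tang and Zhang [10] characterize termination by the existence of a suitable polynomial splitting of the objective. Here the existence of a splitting is what has to be proved.

Several ideas are borrowed. Patching a smooth local subsolution into a nonsmooth global one appears in Bernard's work [11] on the Hamilton–Jacobi equation. The approach to generic optimality through Sard's theorem is due to Spingarn and Rockafellar [12], and the second-order theory of convex functions comes from [13]. Our perturbation estimate is a continuous relative of the isolation arguments of Beier and Vöcking [14].

## 2. Scenario Tree and Price Schedules

Let $I$ be a finite tree with root $0$. The predecessor of $i\ne0$ is $i_-$, and the set of successors of $i$ is $I_+(i)$. At node $i$ there are a state $x_i\in\mathbb R^{d_i}$ and a control $u_i\in\mathbb R^{n_i}$. We write $z_i=(x_i,u_i)$ and $z=\{z_i\}_{i\in I}\in\mathbb R^m$. The dynamics are

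$$x_0=b_0,\qquad x_i=F_i(z_{i_-}):=A_ix_{i_-}+B_iu_{i_-}+b_i\quad(i\neq0).$$

The linear part of $F_i$ is denoted by $F_i'$. The residuals are $e_0(z)=x_0-b_0$ and $e_i(z)=x_i-F_i(z_{i_-})$. Together they form $e(z)=Ez-b$, where $E$ is linear with components $E_i$.

The cost at node $i$ is a proper, lower semicontinuous (lsc) function $f_i$ with bounded effective domain $Z_i$. Put $Z=\prod_iZ_i$. For $j\in I_+(i)$, the transition probability $\tau_j$ is a function of $z_i$. Throughout, it is of class $C^2$ near $\operatorname{cl}Z_i$ and positive on $\operatorname{cl}Z_i$, and these functions add to 1 on $Z_i$ when $i$ is not terminal. Node probabilities are generated by

$$\pi_0(z)=1,\qquad \pi_j(z)=\tau_j(z_{j_-})\,\pi_{j_-}(z).$$

The problem is

$$(\mathcal P)\qquad\text{minimize } J(z):=\sum_{i\in I}\pi_i(z)f_i(z_i)\ \text{ over } z\in Z\text{ with }e(z)=0.$$

It has an optimal solution whenever it is feasible.

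A *price system* $y$ consists of a real function $y_i$ of the state at each node. It defines the nodal objectives

$$G_i[y](z_i):=f_i(z_i)+\sum_{j\in I_+(i)}\tau_j(z_i)\,y_j(F_j(z_i))-y_i(x_i),\qquad z_i\in Z_i.$$

The middle term is the conditional expectation of the next price. Multiplying by $\pi_i(z)$ and summing, we get for every $z\in Z$ that

$$J(z)=y_0(b_0)+\sum_i\pi_i(z)\Big\{G_i[y](z_i)+y_i(x_i)-y_i\big(x_i-e_i(z)\big)\Big\}.\tag{2.1}$$

Hence lower bounds for $(\mathcal P)$ are furnished by the dual problem

$$(\mathcal D_k)\qquad\begin{array}{l}\text{maximize } y_0(b_0)\text{ over polynomials }y_i\text{ of degree}\le k\\ \text{subject to } G_i[y]\ge0\text{ on }Z_i\text{ for all }i.\end{array}$$

For convex costs and constant probabilities, $k=1$ corresponds to the price vectors of [1].

There is a convex primal problem to go with $(\mathcal D_k)$. Let $\phi_i(x_i)$ list the monomials in $x_i$ of degree at most $k$. Let $\mathcal K_i$ be the closed convex cone generated by the vectors

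$$\Big(z_i,\ \phi_i(x_i),\ \{\tau_j(z_i)\phi_j(F_j(z_i))\}_{j\in I_+(i)},\ \alpha\Big),\qquad z_i\in Z_i,\ \alpha\ge f_i(z_i).\tag{2.2}$$

Writing its elements as $\omega_i=(\lambda_i,\mu_i,\{\nu_j\},\alpha_i)$, consider

$$(\mathcal P_k)\qquad\text{minimize }\sum_i\alpha_i\ \text{ subject to }\ \omega_i\in\mathcal K_i,\quad \mu_0=\phi_0(b_0),\quad\mu_j=\nu_j\ (j\ne0).$$

Here $\omega_i$ acts as a control and $\nu_j$ as a state with linear dynamics. After the variables are divided by any fixed positive node probabilities, this is a problem in the Fenchel format of [1]. A feasible $z$ in $(\mathcal P)$ *lifts* to a feasible solution of $(\mathcal P_k)$ with the same cost: multiply (2.2), with $\alpha=f_i(z_i)$, by $\pi_i(z)$.

We call $y$ *sharp* if there are a feasible $\bar z$ and a constant $c>0$ such that, for all $i$,

$$G_i[y](\bar z_i)=0,\qquad G_i[y](z_i)\ge c|z_i-\bar z_i|^2\ \text{ on }Z_i.\tag{2.3}$$

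**Theorem 1** (decomposition and hidden convexity). *Suppose $y$ is a sharp system of polynomials of degree at most $k$. Then $y$ solves $(\mathcal D_k)$, and*

$$\min(\mathcal P)=\min(\mathcal P_k)=\max(\mathcal D_k).$$

*The unique optimal solution to $(\mathcal P)$ is obtained by minimizing $G_i[y]$ over $Z_i$ separately at each node. Its lift is the unique optimal solution to $(\mathcal P_k)$.*

**Proof.** The assertions about $(\mathcal P)$ and $(\mathcal D_k)$ follow from (2.1) and (2.3). Identify $y_i$ with its coefficient vector and put $\hat G_i(\omega_i)=\alpha_i+\sum_jy_j\cdot\nu_j-y_i\cdot\mu_i$. On the feasible set of $(\mathcal P_k)$, the objective equals $y_0(b_0)+\sum_i\hat G_i(\omega_i)$.

On a generator (2.2) we have $\hat G_i\ge c|z_i-\bar z_i|^2$. Let $\bar\omega_i$ be the generator with $z_i=\bar z_i$ and $\alpha=f_i(\bar z_i)$, and let $t_i$ be the coordinate of $\mu_i$ belonging to the monomial 1. All coordinates of a generator except $\alpha$ are Lipschitz in $z_i$, and $\alpha$ is a linear function of those coordinates and $\hat G_i$. Thus, for some $C$, every generator satisfies

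$$t_i\ge0,\qquad\hat G_i\ge0,\qquad|\omega_i-t_i\bar\omega_i|\le C\big((t_i\hat G_i)^{1/2}+\hat G_i\big).$$

These inequalities define a closed convex cone, so they hold on $\mathcal K_i$. The value $y_0(b_0)$ is therefore minimal, and it requires $\omega_i=t_i\bar\omega_i$. The constraints then force $t_i=\pi_i(\bar z)$. □

The rest of the paper concerns the existence of sharp polynomial systems.

## 3. Variational Background

First we record an estimate for quadratic forms. Suppose a form $S$ has norm at most $\beta$ and satisfies $S(\zeta)\ge\kappa|\zeta|^2$ on a subspace $N$, where $0<\kappa\le\beta$. Then

$$S(\zeta)+(4\beta^2/\kappa)\operatorname{dist}(\zeta,N)^2\ge(\kappa/2)|\zeta|^2\quad\text{for all }\zeta.\tag{3.1}$$

To see this, split $\zeta=a+n$ with $a\in N$ and $n\perp N$, and use $2\beta|a||n|\le(\kappa/2)|a|^2+(2\beta^2/\kappa)|n|^2$.

Next let $g$ be proper, lsc and convex, with proximal mapping $P$. Thus $z=P(s)$ if and only if $s-z\in\partial g(z)$. The mapping $P$ is nonexpansive, hence differentiable almost everywhere. The function $g(P(s))$ is locally Lipschitz, being the Moreau envelope minus $\frac12|s-P(s)|^2$.

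Suppose that $w\in\partial g(\bar z)$ and that $P$ has derivative $D$ at $\bar z+w$. The convex functions

$$\Delta^t(\zeta)=t^{-2}\big[g(\bar z+t\zeta)-g(\bar z)-t\,w\cdot\zeta\big]\tag{3.2}$$

have proximal mappings $s\mapsto[P(\bar z+w+ts)-\bar z]/t$, which converge to $D$. By Attouch's theorem [15; 12.35], they epi-converge as $t\downarrow0$ to a function $Q$ with proximal mapping $D$. This $Q$ is a quadratic form on the subspace $\operatorname{range}D$ and is $\infty$ elsewhere; cf. [13]. Epi-convergence means that $\liminf\Delta^t(\zeta^t)\ge Q(\zeta)$ whenever $\zeta^t\to\zeta$, and that along any sequence $t\downarrow0$ some $\zeta^t\to\zeta$ has $\Delta^t(\zeta^t)\to Q(\zeta)$.

We also use two consequences of the area formula [16]. A locally Lipschitz mapping from $\mathbb R^m$ to itself takes null sets to null sets. It also takes the set where its derivative exists and is singular to a null set.

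**Theorem 2** (growth under perturbation). *On a compact set, let $H$ be proper and lsc, and let $g$ be continuous with $|g|\le R$. Put $H_t=H+tg$ and $\psi(t)=\min H_t$, and let $\kappa>0$.*

(a) *For $t$ outside a set of measure at most $32R\kappa$, every minimizer $\bar z$ of $H_t$ satisfies $H_t\ge\psi(t)+\kappa\,(g-g(\bar z))^2$.*

(b) *Suppose $g\ge0$. For $t$ outside an interval of length $\kappa$, if some minimizer of $H_t$ has $g=0$, then $H_t\ge\psi(t)+\kappa g$.*

**Proof.** The function $\psi$ is concave, and $\mu=-\psi''$ is a measure of mass at most $2R$. In (a), exclude those $t$ for which

$$2\psi(t)-\psi(t+h)-\psi(t-h)>h^2/(4\kappa)\quad\text{for some }h>0.$$

The left side is at most $h\,\mu([t-h,t+h])$. The maximal function of $\mu$ therefore exceeds $1/(8\kappa)$ at such $t$, and the Hardy–Littlewood inequality gives the stated bound on their measure.

For any other $t$, the inequality $\psi(t-h)\le\psi(t)-hg(\bar z)$ yields, for all real $h$,

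$$H_t(z)\ge\psi(t+h)-hg(z)\ge\psi(t)+h\big(g(\bar z)-g(z)\big)-h^2/(4\kappa).$$

Maximizing in $h$ proves (a).

In (b), $\psi$ is nondecreasing, and a minimizer with $g=0$ can exist only when $\psi(t)=\sup\psi$. Exclude the $t$ with $\psi(t-\kappa)<\psi(t)=\sup\psi$. For the remaining $t$ at which the supremum is attained, $H_t=H_{t-\kappa}+\kappa g\ge\psi(t)+\kappa g$. □

The excluded sets are described by countably many values of $\psi$. In our applications the optimal value is lsc in all the parameters, so these sets are jointly measurable and Fubini's theorem applies.

## 4. From Local to Global Prices

Fix a feasible $\bar z$. Write $\bar\pi_i$ and $\bar\tau_j$ for the probabilities along it, and define its costs-to-go by

$$v_i=f_i(\bar z_i)+\sum_{j\in I_+(i)}\bar\tau_jv_j.$$

Vectors $\bar y_i$ determine the affine price system

$$\ell_i(x)=v_i+\bar y_i\cdot(x-\bar x_i).$$

Let $d\ge1$ bound the state dimensions. Let $L\ge1$ bound $|b_0|$, the norms of the points of $Z_i$ and $F_j(Z_i)$, and the norms of the $F_j'$. Require also that $\sum_j|\tau_j(z_i)-\tau_j(z_i')|\le L|z_i-z_i'|$ on $Z_i$.

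**Theorem 3** (construction of price schedules). *Suppose there are constants $\kappa,r\in(0,1]$ and $K\ge1$, vectors $\bar y_i$ with $|\bar y_i|\le K$, and quadratic forms $R_i$ such that*

$$J(z)+K\sum_i\pi_i(z)|e_i(z)|\ge J(\bar z)+\kappa|z-\bar z|^2\quad\text{for }z\in Z,\tag{4.1}$$

$$G_i[\ell](\bar z_i+\zeta)\ge R_i(\zeta)-\kappa|\zeta|^2\quad\text{for }\bar z_i+\zeta\in Z_i,\ |\zeta|\le r,\tag{4.2}$$

$$\sum_i\bar\pi_i\big[R_i(\zeta_i)+K|E_i\zeta|^2\big]\ge3\kappa|\zeta|^2\quad\text{for }\zeta\in\mathbb R^m.\tag{4.3}$$

*Then there is a sharp polynomial price system of degree at most $C(dLK/(\kappa r))^C$, where $C$ is an absolute constant.*

**Proof.** *Step 1: local quadratic prices.* Proceeding backward through the tree, and writing $\xi'$ for the state part of $\zeta$, define

$$P_i(\xi)=\inf_{\zeta}\Big\{2K|\xi-\xi'|^2+R_i(\zeta)-3\kappa|\zeta|^2+\sum_j\bar\tau_jP_j(F_j'\zeta)\Big\}.$$

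Unfolded, this is the infimum of a quadratic expression in all the variables of the subtree at $i$. Setting those variables to zero gives $P_i(\xi)\le2K|\xi|^2$.

For a lower bound, use $2K|\xi-\xi'|^2\ge K|\xi'|^2-2K|\xi|^2$ and apply (4.3) to vectors vanishing outside the subtree. This gives $P_i(\xi)\ge-2K|\xi|^2$. A finite partial infimum of a quadratic form is a quadratic form, so each $P_i$ is one, of norm at most $2K$.

Put $q_i(x)=\ell_i(x)+P_i(x-\bar x_i)$. The definition of $P_i$ with $\xi=\xi'$, together with (4.2), gives

$$G_i[q](\bar z_i+\zeta)\ge2\kappa|\zeta|^2-2KL^3|\zeta|^3$$

on the range of (4.2). The last term accounts for replacing $\bar\tau_j$ by $\tau_j(\bar z_i+\zeta)$. Replace $r$ by $\min\{r,\kappa/(2KL^3)\}$. Then

$$G_i[q](z_i)\ge\kappa|z_i-\bar z_i|^2\quad\text{for }z_i\in Z_i,\ |z_i-\bar z_i|\le r.\tag{4.4}$$

From now on states are confined to the cubes $\Omega_i=[-L,L]^{d_i}$, which contain all the states at which prices are evaluated. With $\Lambda=10KL\sqrt d$, each $q_i$ has Lipschitz constant at most $\Lambda-1$ on $\Omega_i$.

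*Step 2: global Lipschitz prices.* Define, again backward,

$$W_i(x)=\inf_{z_i\in Z_i}\Big\{\Lambda|x-x_i|+f_i(z_i)-\tfrac\kappa2|z_i-\bar z_i|^2+\sum_j\tau_j(z_i)W_j(F_j(z_i))\Big\}.$$

These functions are finite and $\Lambda$-Lipschitz. They satisfy $W_i(\bar x_i)\le v_i$ and

$$G_i[W](z_i)\ge\tfrac\kappa2|z_i-\bar z_i|^2\quad\text{on }Z_i.\tag{4.5}$$

We claim that, with $\rho=\kappa r^2/(6\Lambda)$,

$$W_i(x)\ge q_i(x)+\tfrac\kappa8|x-\bar x_i|^2\quad\text{when }|x-\bar x_i|\le\rho.\tag{4.6}$$

Write $a=|x-\bar x_i|$. Unfolded, $W_i(x)$ is the infimum of

$$\Sigma=\sum_l\pi_{l|i}\Big[f_l(z_l)-\tfrac\kappa2|z_l-\bar z_l|^2+\Lambda|e_l|\Big].$$

Here $l$ ranges over the subtree at $i$, the $\pi_{l|i}$ are the probabilities conditional on reaching $i$, and $e_i$ stands for $x_i-x$.

Suppose some $|z_l-\bar z_l|$ exceeds $r$. Extend the variables by $\bar z$ outside the subtree, apply (4.1), and divide by $\bar\pi_i\le1$. The result is

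$$\Sigma\ge v_i-\Lambda a+\tfrac\kappa2r^2\ge v_i+2\Lambda a\ge q_i(x)+\Lambda a.$$

Otherwise (4.4) applies at every node of the subtree. Identity (2.1) for that subtree, with prices $q$ and initial state $x$, then gives

$$\Sigma\ge q_i(x)+\tfrac\kappa2|x_i-\bar x_i|^2+|x_i-x|.$$

One of the last two distances is at least $a/2$. Since $a\le1$, both cases yield (4.6).

*Step 3: patching.* Let $\varepsilon=\kappa\rho^2/(16L^2)$, and set

$$Y_i(x)=\begin{cases}\max\{q_i(x),\,W_i(x)-\varepsilon\}&\text{if }|x-\bar x_i|\le\rho,\\ W_i(x)-\varepsilon&\text{otherwise.}\end{cases}$$

By (4.6), the two formulas agree where $|x-\bar x_i|=\rho$. Hence $Y_i$ is $\Lambda$-Lipschitz, and $W_i-\varepsilon\le Y_i\le W_i$. Because $W_i(\bar x_i)\le v_i=q_i(\bar x_i)$, we have $Y_i=q_i$ within distance $\delta=\varepsilon/(2\Lambda)$ of $\bar x_i$. We check that

$$G_i[Y](z_i)\ge\tfrac\kappa4|z_i-\bar z_i|^2\quad\text{on }Z_i.\tag{4.7}$$

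If $|z_i-\bar z_i|\ge\rho/L$, this follows from (4.5) and $G_i[Y]\ge G_i[W]-\varepsilon$. Otherwise each successor state lies within $\rho$ of $\bar x_j$, where $Y_j$ dominates both $q_j$ and $W_j-\varepsilon$. If $Y_i(x_i)=q_i(x_i)$, we get $G_i[Y](z_i)\ge G_i[q](z_i)$. If $Y_i(x_i)=W_i(x_i)-\varepsilon$, we get $G_i[Y](z_i)\ge G_i[W](z_i)$. Thus (4.7) holds in every case.

*Step 4: polynomials.* The function

$$H_i(x)=\big(Y_i(x)-q_i(x)\big)/|x-\bar x_i|^2,$$

taken as 0 at $\bar x_i$, vanishes within distance $\delta$ of $\bar x_i$. It has Lipschitz constant at most $6\Lambda/\delta^2$. Its Bernstein polynomial $\tilde H_i$ of degree $n$ in each variable approximates it on $\Omega_i$ within $(6\Lambda/\delta^2)L\sqrt{d/n}$. Choose the least $n$ making this at most $\kappa/(16L^2)$, and put

$$y_i(x)=q_i(x)+|x-\bar x_i|^2\tilde H_i(x).$$

Then $|G_i[y]-G_i[Y]|\le(\kappa/8)|z_i-\bar z_i|^2$, and $y_i(\bar x_i)=v_i$. So (2.3) holds with $c=\kappa/8$. The degree is at most $dn+2$, which has the stated bound. □

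## 5. Duality for Almost All Data

We now take the costs in the form

$$f_i(x_i,u_i)=p_i\cdot u_i+\min_{g\in\mathcal G_i}g(x_i,u_i).\tag{5.1}$$

Here $\mathcal G_i$ is a finite family of proper, lsc, convex functions whose domains are bounded and at positive distance from one another. A single function gives the convex case. Several functions allow some control components to be restricted to integers.

The parameters are $p=\{p_i\}$ and $b=\{b_i\}$. Together they range over $\mathbb R^m$. All other data are fixed and arbitrary.

**Theorem 4** (generic duality and decomposition). *Under the assumptions of §2 and (5.1), for almost every $(b,p)$, either $(\mathcal P)$ is infeasible or it has a sharp polynomial price system. In the latter case all the conclusions of Theorem 1 hold for some finite $k$.*

**Proof.** We verify the hypotheses of Theorem 3.

*Step 1: growth on the feasible set.* The objective is affine in $p$, with coefficients $\pi_i(z)u_i$. Apply Theorem 2(a) to each coordinate of $p$, and let its constant tend to zero. For almost every feasible $(b,p)$, an optimal $\bar z$ then satisfies

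$$J(z)-J(\bar z)\ge c\sum_i|\pi_i(z)u_i-\bar\pi_i\bar u_i|^2$$

for all feasible $z$ and some $c>0$. Both $x_i$ and $\pi_i(z)$ are Lipschitz functions of the variables at the ancestors of $i$, and $\pi_i$ is bounded away from 0. By induction from the root, the vectors $\pi_i(z)u_i$ therefore determine a feasible $z$ in a Lipschitz manner. Hence, for some $\kappa_0\in(0,1]$,

$$J(z)\ge J(\bar z)+\kappa_0|z-\bar z|^2\quad\text{for all feasible }z.\tag{5.2}$$

*Step 2: an exact penalty.* A *selection* is a choice of one $g_i\in\mathcal G_i$ at each node. For each of the finitely many selections, $\mathcal B=E(\prod_i\operatorname{dom}g_i)$ is convex, so its boundary is null. Discard the $b$ in these boundaries.

Consider $z\in\prod_i\operatorname{dom}g_i$ with $e(z)\ne0$. If $b\notin\operatorname{cl}\mathcal B$, then $|e(z)|$ is bounded away from zero, and (4.1) holds at all such $z$ for large $K$.

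If $b\in\operatorname{int}\mathcal B$, there is a polytope in $\prod_i\operatorname{dom}g_i$ whose residuals cover a ball of some radius $\rho>0$ about 0. The costs are bounded on that polytope. Choose $z^\circ$ in it with $e(z^\circ)=-\rho\,e(z)/|e(z)|$. Then

$$z'=(1-t)z+tz^\circ,\qquad t=|e(z)|/(\rho+|e(z)|),$$

is feasible.

We may assume $J(z)\le J(\bar z)+(\operatorname{diam}Z)^2$, since otherwise (4.1) is immediate. The values $f_i(z_i)$ are then uniformly bounded. Convexity gives $f_i(z_i')\le f_i(z_i)+O(t)$, and $\pi_i(z')=\pi_i(z)+O(t)$. So $J(z')\le J(z)+O(t)$. Also $|z'-\bar z|^2\ge|z-\bar z|^2-O(t)$. Applying (5.2) to $z'$ proves (4.1), with $\kappa_0$ in place of $\kappa$, for some $K$.

*Step 3: dual dynamics.* From now on let $\{g_i\}$ be the selection with $\bar z_i\in\operatorname{dom}g_i$. For the constant prices $v_i$, identity (2.1) reads

$$J(z)-J(\bar z)=\sum_i\pi_i(z)G_i[v](z_i),\qquad G_i[v](\bar z_i)=0.$$

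Apply (4.1) at $\bar z+t(z-\bar z)$, use the convexity of $g_i$, divide by $t$, and let $t\downarrow0$. We find that $\bar z$ minimizes the convex function

$$\sum_i\bar\pi_i\Big[g_i(z_i)+p_i\cdot u_i+\sum_jv_j\nabla\tau_j(\bar z_i)\cdot z_i+K|e_i(z)|\Big].$$

The subgradient sum rule allows $K|e_i(z)|$ to be replaced by $-\bar y_i\cdot e_i(z)$ for some $|\bar y_i|\le K$. Collecting terms by node gives $w_i\in\partial g_i(\bar z_i)$ with

$$(\bar y_i,-p_i)=w_i+\sum_{j\in I_+(i)}\Big[\bar\tau_j(F_j')^*\bar y_j+v_j\nabla\tau_j(\bar z_i)\Big].\tag{5.3}$$

This is the backward system of [1], with an added term for the effect of decisions on probabilities. Equivalently, $G_i[\ell]=g_i+h_i$ near $\bar z_i$, where $h_i$ is of class $C^2$ and $\nabla h_i(\bar z_i)=-w_i$.

*Step 4: generic regularity.* For each selection define a mapping $\Phi:\mathbb R^m\to\mathbb R^m$ as follows. Given $s=\{s_i\}$, let $z_i$ be the proximal point of $s_i$ for $g_i$. Put $w_i=s_i-z_i$ and $b=Ez$. Working backward through the tree, define $(\bar y_i,p_i)$ by (5.3) evaluated at $z_i$, and then put

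$$v_i=g_i(z_i)+p_i\cdot u_i+\sum_j\tau_j(z_i)v_j.$$

Set $\Phi(s)=(b,p)$. This mapping is locally Lipschitz by §3.

Discard the image of the set where $\Phi$ or one of the proximal mappings fails to be differentiable. Discard also the image of the set where the derivative of $\Phi$ is singular. Both images are null.

By Step 3, our $(b,p)$ equals $\Phi(s)$ for $s_i=\bar z_i+w_i$. Thus the proximal mapping of $g_i$ has a derivative $D_i$ at $\bar z_i+w_i$. The quotients $\Delta_i^t$ in (3.2) epi-converge to a function $Q_i$ that is quadratic on $M_i=\operatorname{range}D_i$. Since the derivative of $\Phi$ is nonsingular, its $b$-component is surjective. In other words, $E$ maps $M=\prod_iM_i$ onto the whole space of residuals.

*Step 5: second-order conditions.* Let $\Pi_i$ project orthogonally onto $M_i$, and put

$$S_i(\zeta)=Q_i(\Pi_i\zeta)+\tfrac12\zeta\cdot\nabla^2h_i(\bar z_i)\zeta.$$

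Take $\zeta\in N:=M\cap\ker E$. Along a sequence $t\downarrow0$, choose $\zeta^t\to\zeta$ with $\Delta_i^t(\zeta_i^t)\to Q_i(\zeta_i)$ for every $i$.

These vectors can be corrected to satisfy $E\zeta^t=0$. Choose finitely many vectors in $M$ whose images under $E$ have 0 in the interior of their convex hull. Approximate them by vectors on which the $\Delta_i^t$ stay bounded. As in Step 2, mix $\zeta^t$ with a convex combination of these approximants so as to cancel $E\zeta^t$. The mixing weight tends to zero. By convexity we retain $\zeta^t\to\zeta$ and $\limsup\Delta_i^t(\zeta_i^t)\le Q_i(\zeta_i)$.

Now $\bar z+t\zeta^t$ is feasible. Insert it in (5.2), expand by (2.1) with the prices $\ell$, and divide by $t^2$. In the limit,

$$\sum_i\bar\pi_iS_i(\zeta_i)\ge\kappa_0|\zeta|^2\quad\text{for }\zeta\in N.\tag{5.4}$$

The distance to $N$ is bounded by a multiple of $|E\zeta|+\operatorname{dist}(\zeta,M)$. After enlarging $K$, estimate (3.1) therefore gives (4.3) with

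$$\kappa=\kappa_0/6,\qquad R_i=S_i+K\operatorname{dist}(\cdot,M_i)^2.$$

Finally, $R_i(\zeta)\le Q_i(\zeta)+\frac12\zeta\cdot\nabla^2h_i(\bar z_i)\zeta$ for every $\zeta$, because $Q_i=\infty$ off $M_i$. If (4.2) failed for every $r>0$, there would be $t\downarrow0$ and unit vectors $\zeta^t\to\zeta$ with $\liminf\Delta_i^t(\zeta^t)\le Q_i(\zeta)-\kappa$ and with this lower limit finite. That contradicts epi-convergence. Theorem 3 now applies. □

The theorem has content when the feasible vectors $b$ have positive measure. This is the reason for placing integer restrictions on controls rather than on states.

## 6. The Degree of the Price Schedules

For a quantitative result, let each $Z_i$ be a polytope described by inequalities with unit normals. We omit inequalities that are nowhere active on $Z_i$. Let $f_i$ agree on $Z_i$ with a $C^3$ function, not necessarily convex, and let the $\tau_j$ be of class $C^3$. This covers linear and quadratic programming at the nodes.

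Assume $(\mathcal P)$ is feasible, and denote its feasible set by $\mathcal F$. Let $\chi$ be a constant with the following two properties:

$$\operatorname{dist}(z,\mathcal F)\le\chi|e(z)|\quad\text{for }z\in Z,\tag{6.1}$$

$$\operatorname{dist}(\zeta,\ker E\cap\ker\bar C)\le\chi\big(|E\zeta|+|\bar C\zeta|\big)\quad\text{for }\zeta\in\mathbb R^m.\tag{6.2}$$

In (6.2), $\bar C$ is the matrix of the inequalities active at an arbitrary point of $\mathcal F$. Such a constant exists by Hoffman's theorem [17].

For instance, suppose each $Z_i$ is a cube $[-1,1]^{d_i+n_i}$ and the dynamics keep the states in the open cubes. Then only control bounds can be active, and integrating the dynamics shows that $\chi$ can be taken polynomial in $m$.

Let $\Gamma\ge2$ bound all of the following:

- $m$, $|I|$, the total number of inequalities, and $\chi$;
- the norms of $A_i$, $B_i$, $b_i$ and of the points of $Z_i$;
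- the costs, the transition probabilities, and their derivatives through order three on the $Z_i$;
- the reciprocals $1/\pi_i(z)$ on $Z$.

**Theorem 5** (polynomial bound on the degree). *Under these assumptions, let $\sigma,\eta\in(0,1]$. Add to each $f_i$ an affine function of $z_i$, all coefficients being independent and uniform on $[-\sigma,\sigma]$. With probability at least $1-\eta$, the perturbed problem has a sharp polynomial price system of degree at most*

$$\big(\Gamma/(\sigma\eta)\big)^C,$$

*where $C$ is an absolute constant.*

**Proof.** Call a quantity *controlled* if it is bounded by an absolute power of $\Gamma/(\sigma\eta)$. Put $\kappa_1=\sigma\eta/(40\Gamma^2)$.

The random coefficients at node $i$ multiply $\pi_i(z)(1,z_i)$ in the objective. Apply Theorem 2(a) on $\mathcal F$, with constant $\kappa_1$, to each of these coefficients. There are at most $2\Gamma$ of them, and each application fails with probability at most $16\Gamma\kappa_1/\sigma$.

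For an inequality $a\cdot z_i\le\gamma$, moving the coefficients in the direction $(\gamma,-a)$ adds a multiple of the nonnegative function $\pi_i(z)(\gamma-a\cdot z_i)$. Apply Theorem 2(b) on every line in this direction. Projecting the cube of coefficients along that direction shows that the failure probability is at most

$$\kappa_1\|(\gamma,-a)\|_1/(2\sigma)\le\Gamma\kappa_1/\sigma.$$

The total failure probability is at most $33\Gamma^2\kappa_1/\sigma\le\eta$. Suppose no failure occurs, and let $\bar z$ be optimal.

Let $s_i(z_i)$ be the sum of the slacks of the inequalities active at $\bar z_i$, and put $s=\sum_is_i$. Observe that

$$\bar\pi_i(z_i-\bar z_i)=\big(\pi_i(z)z_i-\bar\pi_i\bar z_i\big)-\big(\pi_i(z)-\bar\pi_i\big)z_i.$$

Averaging the inequalities supplied by Theorem 2, we obtain

$$J(z)\ge J(\bar z)+\kappa_0\big(|z-\bar z|^2+s(z)\big)\quad\text{on }\mathcal F,$$

with $\kappa_0\le1$ and $1/\kappa_0$ controlled. Both sides have controlled Lipschitz constants on $Z$. By (6.1), for a controlled $K$,

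$$J(z)+K\sum_i\pi_i(z)|e_i(z)|\ge J(\bar z)+\kappa_0\big(|z-\bar z|^2+s(z)\big)\quad\text{on }Z.\tag{6.3}$$

This implies (4.1).

Linearize (6.3) at $\bar z$ and apply the sum rule, as in Step 3 of the preceding proof, retaining the affine function $s$. We obtain $|\bar y_i|\le K$ such that

$$\nabla G_i[\ell](\bar z_i)\cdot(z_i-\bar z_i)\ge\kappa_0s_i(z_i)\quad\text{on }Z_i.\tag{6.4}$$

Here derivatives refer to the smooth expression for the cost, and we have used $\bar\pi_i\le1$. The derivatives of $G_i[\ell]$ through order three are controlled.

Let $\bar C_i$ be the matrix of inequalities active at $\bar z_i$. By (6.4), the gradient vanishes on $\ker\bar C_i$. Put $S_i(\zeta)=\frac12\zeta\cdot\nabla^2G_i[\ell](\bar z_i)\zeta$. If $\zeta\in N=\ker E\cap\ker\bar C$, then $\bar z+t\zeta$ is feasible for small $t$. So (2.1) and (6.3) again give (5.4). By (3.1) and (6.2), condition (4.3) holds with

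$$\kappa=\kappa_0/6,\qquad R_i(\zeta)=S_i(\zeta)+K|\bar C_i\zeta|^2,$$

after a controlled increase of $K$.

For $z_i=\bar z_i+\zeta\in Z_i$ we have $|\bar C_i\zeta|\le s_i(z_i)\le\Gamma|\zeta|$. Thus $K|\bar C_i\zeta|^2\le\kappa_0s_i(z_i)$ whenever $|\zeta|\le\kappa_0/(K\Gamma)$. Taylor's formula and (6.4) now give (4.2) with $1/r$ controlled. Theorem 3 finishes the proof. □

When the state dimensions are bounded, $(\mathcal D_k)$ and $(\mathcal P_k)$ therefore have a number of variables polynomial in $\Gamma/(\sigma\eta)$. No such claim is made for growing state dimension.

It remains to see what can't be improved. Consider a tree whose root has no state and has a control $t\in[-1,1]$. The root has $N$ successors $j$, each of probability $1/N$. At node $j$ the state is $x_j=t-a_j$, the control is $u_j\in[-1,1]$, and the cost is zero. That node has two terminal successors, reached with probabilities $(2\pm u_j)/4$. They inherit the state $x=x_j$ and have costs $\mp2x$. All states are restricted to $[-3,3]$.

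The expected terminal cost from node $j$ is $-u_jx_j$, so its optimal cost-to-go is $-|x_j|$. We say that degree $k\ge1$ *closes the gap* if $(\mathcal D_k)$ has a feasible solution of value $\min(\mathcal P)$. This is weaker than sharpness.

**Theorem 6** (lower bounds). *There is an absolute constant $c>0$ for which the following hold.*

(a) *Take $N=1$ and $a_1=0$. Give the root a second control $w$, with $|t|\le w\le1$ and cost $w$. Then no degree closes the gap. If the affine cost coefficients and the $b_i$ are changed in any way by at most $\sigma\le1/100$, a degree that closes the gap is at least $c/\sigma$.*

(b) *Take $a_j=-1+2j/N$ and root cost $8t^2$. Perturb the costs as in Theorem 5, with $\sigma=1/100$. With probability tending to 1 as $N\to\infty$, a degree that closes the gap is at least $cN/\log N$.*

**Proof.** Dual feasibility at node $j$ and its successors implies that $y_j$ is at most the optimal cost-to-go from $j$.

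In (a), this gives $y_1(x)\le-|x|+O(\sigma)$ on $[-\frac12,\frac12]$. The optimal value is $O(\sigma)$. If the gap is closed, the inequality at the root, with $w=|t|$, gives $y_1(x)\ge-|x|-O(\sigma)$ on the same interval. Bernstein's theorem says that the error in approximating $|x|$ there by polynomials of degree $k$ is at least a constant times $1/k$; see [18]. This proves both assertions.

In (b), the perturbed cost from node $j$ is affine in each of $x_j$ and $u_j$ separately. Minimizing in $u_j$ gives, as a function of $t$,

$$V_j(t)=(\text{affine})-\alpha_j|t-t_j|,\qquad t_j=a_j+\theta_j.$$

The affine part has slope at most $2\sigma$ in absolute value, and $|\alpha_j-1|\le\sigma$. The $\theta_j$ are independent and identically distributed, with $|\theta_j|\le2\sigma$. An optimal $\bar t$ consequently has $|\bar t|\le1/8$.

An interval of length $h$ in $[-\frac12,\frac12]$ contains on average at least $Nh/2-1$ of the points $t_j$. Apply Chernoff's bound to consecutive intervals of length $100(\log N)/N$. With probability tending to 1, every interval in $[-\frac12,\frac12]$ of length $h\ge h_0:=400(\log N)/N$ contains at least $Nh/8$ of the points. Assume that this is so, and that $y$ closes the gap with degree $k$.

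The polynomial $y_j(t-a_j)$ lies below $V_j$ on $[-1,1]$. The inequality at the root forces it to touch $V_j$ at $\bar t$, so $\bar t$ is not the concave kink $t_j$. Let $\lambda_j$ be the affine piece of $V_j$ at $\bar t$. Since $\lambda_j\ge V_j$, we can write

$$\lambda_j(t)-y_j(t-a_j)=(t-\bar t)^2r_j(t),$$

where $r_j$ has degree at most $k$ and is nonnegative on $[-1,1]$.

The root cost plus $N^{-1}\sum_j\lambda_j$ equals $\min(\mathcal P)+8(t-\bar t)^2$. The inequality at the root therefore says that

$$N^{-1}\sum_jr_j(t)\le8\quad\text{on }[-1,1].\tag{6.5}$$

For $h_0\le h\le1/(4320k)$, let $r^h$ be $N^{-1}$ times the sum of those $r_j$ with $h<t_j-\bar t\le2h$. Each such $j$ has $\lambda_j-V_j\ge h$ at $\bar t+3h$, and there are at least $Nh/8$ of them. Hence $r^h(\bar t+3h)\ge1/72$.

By (6.5), $0\le r^h\le8$ on $[-1,1]$. Bernstein's inequality [18] bounds its derivative by $10k$ on $[-\frac12,\frac12]$. It follows that $r^h(\bar t)\ge1/144$.

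Different powers of two for $h$ involve disjoint sets of indices. By (6.5) at $\bar t$, at most 1152 powers of two can lie between $h_0$ and $1/(4320k)$. Thus $k$ is at least an absolute constant times $1/h_0$. □
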